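# Annealing Without Error Amplification: Data-Free Training Reduces to Maximum Likelihood for Gaussian and Dense Spin Glasses

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural sampler that is retrained on its own reweighted output can lose a rare phase early in an annealing schedule and never recover it. Existing error bounds for such training grow exponentially along the schedule. We remove this amplification for samplers that are shared across a symmetric family of random energies. The disorder may be Gaussian, at any temperature, or may consist of weak independent factors, as in the ±1 Sherrington–Kirkpatrick model at any fixed temperature. The main change to training is to draw the proposals for each instance from a slightly perturbed instance. We prove that the missing target mass, which starts small, then contracts at every stage, up to the error of the current fit.

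This gives a polynomial reduction from data-free training to supervised training. Suppose that at each temperature the model class contains a proposal that covers the Gibbs law within a polynomial factor, apart from a sufficiently small inverse-polynomial mass. Then polynomially many samples and approximate likelihood maximizations produce a sampler with small total-variation error on average over instances. No mixing assumption on the Gibbs measures is needed. Without the perturbation, the same procedure can fail on independent spins.

## 1 Introduction

Generative models are usually fitted to data. In energy-based sampling only the energy is given, so the model must produce its own training set. A common remedy is annealing: sample from the current model, reweight to a slightly lower temperature, refit, and repeat.

Qian et al. (2026) analyze such a loop, Iterative Exact Discrete Guidance (IEDG). Their errors obey a recursion $e_k\le\Lambda_ke_{k-1}+\zeta_k$, where $\zeta_k$ is the error made at stage $k$ and $\Lambda_k\ge1$. The product of the $\Lambda_k$ can be exponential in the dimension. They identify rare phases as an obstacle that effective sample size does not control. This leaves a basic question. If an architecture can represent the targets and can be fitted to data, can it also be trained without data at polynomial cost?

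For one black-box energy the answer is no (Section 6.2). However, the Max-Cut experiment of Qian et al. trains one network over a distribution of instances. In that setting the sampler can explore in a second way. A configuration that it misses on one instance may be one that it finds on a nearby instance.

We prove that this is enough for Gaussian and dense spin glasses. The law of the configuration given the instance may have exponentially many modes. The law of the *instance given the configuration* has no small set behind a bottleneck. Small perturbations of the instance therefore recover a definite fraction of the missing mass.

**Contributions.** For the two types of symmetric random energies in Section 3.1, we show the following.

- We introduce *perturbed-instance annealing* and prove that its missing mass obeys $e_k\le \mathrm e^{-\theta/2}e_{k-1}+\zeta_k$ while it stays below an explicit threshold. The rate $\theta$ is inverse-polynomial, and the bound holds for every fitting method (Theorem 1).
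- We reduce data-free training to likelihood maximization, assuming that the model class covers each annealed target on average over instances (Theorem 2). The reduction is polynomial for Gaussian spin glasses on any graph at any polynomial inverse temperature. It is also polynomial for the ±1 Sherrington–Kirkpatrick (SK) model and dense Max-Bisection at any fixed temperature.
- We show that the procedure can fail without the perturbation (Proposition 3), and that the threshold in our expansion bound for discrete disorder is nearly sharp (Proposition 4).

The result is a reduction. We do not claim that small networks represent low-temperature spin glasses, or that likelihood maximization is easy. The point is that exploration adds only polynomial cost to those two problems.

## 2 Related Work

**Annealed self-training.** Methods that reweight and refit include sequential tempering (McNaughton et al., 2020), temperature-annealed Boltzmann generators (Schopmans and Friederich, 2025), proximal samplers (Guo et al., 2026) and corrected self-training (Nguyen et al., 2026). The closest guarantees are those for IEDG and for iterative value-guided tilting (IVT, 2026). Both have a worst-case prefactor that is exponential in the range of the total tilt. Foster et al. (2025) obtain polynomial exploration guarantees when the optimal autoregressive policy is exactly log-linear. We allow general model classes and average-case approximation, and use randomness in the energy.

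**Samplers for disordered systems.** Liu et al. (2026) train one network across disorder realizations by minimizing a variational free energy. Planting supplies training data above the condensation temperature, but changes the instance law below it (Krzakala and Zdeborová, 2009). Simulated annealing samples the SK model in polynomial time for $\beta<1$ (Du et al., 2026; Hou et al., 2026). Those results are unconditional. Ours is conditional and extends into the glass phase.

**Expansion and coverage.** Reusing the solution of one task for another is familiar from hindsight replay (Andrychowicz et al., 2017). Wei et al. (2021) analyze self-trained classifiers under an expansion assumption; here the expansion is proved. Log-concavity of conditional laws is used in entropic optimal transport (Conforti et al., 2023). Our discrete argument uses the coupling of Marton (1996) and the entropy interpolation of Gozlan et al. (2014). Our fitting bound is a variant of the optimality argument for mixtures of Li and Barron (1999). Chen et al. (2025) study coverage as a consequence of likelihood training.

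## 3 Preliminaries

### 3.1 Symmetric random energies

Let $\mathcal X$ be a finite set, $N=|\mathcal X|$ and $\ell=1+\log N$. An instance $J\sim P$ defines an energy $E_J$. For $\alpha\in[0,1]$, set

$$\pi_{\alpha,J}(x)=\frac{\mathrm e^{-\alpha E_J(x)}}{Z_\alpha(J)},\qquad \Pi_\alpha(\mathrm dJ,x)=P(\mathrm dJ)\,\pi_{\alpha,J}(x).$$

The target is $\pi_{1,J}$. The inverse temperature is absorbed into $E_J$.

We assume throughout that the family is **symmetric**. This means that a finite group $\Gamma$ acts transitively on $\mathcal X$, acts on instances preserving $P$, and satisfies $E_{gJ}(gx)=E_J(x)$. We can sample from $P$, draw and apply uniform group elements, and evaluate energies.

By symmetry, the $x$-marginal of $\Pi_\alpha$ is uniform. The law of the instance given the configuration is therefore

$$\nu_{\alpha,x}(\mathrm dJ)=N\pi_{\alpha,J}(x)\,P(\mathrm dJ).$$

We treat two types of disorder.

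**Type G (Gaussian).** Here $P=\mathcal N(0,I_m)$ and $E_J(x)=-\langle J,\phi(x)\rangle$, with $\|\phi(x)\|_2\le B$ and $B\ge1$.

**Type F (independent factors).** Here $J_1,\dots,J_m$ are independent and finite-valued, and each value has probability at least $p_{\min}$. The energy is $E_J(x)=-\sum_ih_i(J_i,x)$ with $|h_i|\le b_i$. Set

$$b=\max_ib_i,\qquad B=\max\Big\{1,\sum_ib_i\Big\},\qquad \kappa=\sum_i(\mathrm e^{2b_i}-1-2b_i)^2 .$$

For weak factors, $\kappa$ is of order $\sum_ib_i^4$.

### 3.2 Models and coverage

Let $\Omega$ be a finite set of trajectories, each with an endpoint $x(\omega)\in\mathcal X$. A fixed noising kernel $\lambda(\cdot\mid x)$ draws a trajectory with endpoint $x$. Write $\lambda(\omega)=\lambda(\omega\mid x(\omega))$. A bar lifts a law to trajectories, so that $\bar\mu(\omega)=\mu(x(\omega))\lambda(\omega)$.

A *model* is a conditional law $f(\omega\mid J)$. We assume that models and $\lambda$ can be sampled and evaluated. Autoregressive networks have $\Omega=\mathcal X$. For a discrete diffusion model that reverses a fixed noising chain, $\omega$ is the whole path, and its expected log-likelihood gives the usual variational training objective.

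For $W\ge1$, we say that $f$ **$(W,\delta)$-covers** $\Pi_\alpha$ if

$$\bar\Pi_\alpha\{(J,\omega):\bar\pi_{\alpha,J}(\omega)>Wf(\omega\mid J)\}\le\delta .$$

Two standard conditions imply coverage.

- If $\mathbb E_J\operatorname{KL}(\bar\pi_{\alpha,J}\Vert f)\le\delta$, then $f$ $(\mathrm e^2,\delta)$-covers. Indeed, $\log w+1/w-1$ is nonnegative, and exceeds $1$ for $w\ge\mathrm e^2$.
- If the inverse relative effective sample size $\sum_\omega\bar\pi_{\alpha,J}^2/f$ has mean at most $R$, then $f$ $(R/\delta,\delta)$-covers for every $\delta\in(0,1]$, by Markov's inequality.

## 4 Perturbed-Instance Annealing

### 4.1 The perturbation

The perturbation is a Markov kernel $\mathsf R$ on instances that preserves $P$. For type G, it is

$$J'=\sqrt{1-r^2}\,J+r\xi,\qquad \xi\sim\mathcal N(0,I_m),\qquad r=(B^2+\ell)^{-1/2}.$$

For type F, it redraws one uniformly chosen coordinate of $J$ from its law. We write $\mathsf Ra(J)=\mathbb E[a(J')\mid J]$ and use the following constants.

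| | Type G | Type F |
|---|---|---|
| Expansion rate $\theta$ | $r/3$ | $1/(4m^3)$ |
| Discovery level $\tau$ | $(r/16)^4$ | $\theta p_{\min}/(2m)$ |
| Mass threshold $\eta_0$ | $1/4$ | $\mathrm e^{-\kappa-5}$ |
| Overlap constant $C_0$ | $\mathrm e^2$ | $\mathrm e^{4b}$ |

**Proposition 1 (Expansion in instance space).** *Consider a symmetric family of type G or F. Fix $\alpha\in[0,1]$ and $x\in\mathcal X$. Let $a$ be a measurable $[0,1]$-valued function of the instance with $\eta:=\int(1-a)\,\mathrm d\nu_{\alpha,x}\le\eta_0$. Then*

$$\nu_{\alpha,x}\{\mathsf Ra<\tau\}\le \mathrm e^{-\theta}\eta .$$

In the application, $a(J)$ measures how well the model covers $x$ on instance $J$. The proposition says that the mass that stays out of reach after a perturbation is smaller, by a fixed factor, than the mass that was missing before.

### 4.2 Stagewise learning

Use the schedule

$$\alpha_0=\frac1{3B},\qquad \alpha_k=\min\{1,\alpha_{k-1}\mathrm e^{\theta/(2\ell)}\},\qquad K=\lceil2\ell\theta^{-1}\log(3B)\rceil,$$

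so that $\alpha_K=1$. From now on a subscript $k$ stands for $\alpha_k$, and the target is $\pi_{K,J}$. The initial model is $p_0(\omega\mid J)=\lambda(\omega)/N$.

**Algorithm 1.** At stage $k=1,\dots,K$, build a buffer of $n$ independent examples, each as follows.

1. Draw $J\sim P$, then $J'\sim\mathsf R(J,\cdot)$, and a uniform $g\in\Gamma$.
2. Draw $\omega_1,\dots,\omega_M$ independently from $p_{k-1}(\cdot\mid gJ')$. Select an index $j$ with probability proportional to
$$\frac{\mathrm e^{-\alpha_kE_{gJ}(x(\omega_j))}\lambda(\omega_j)}{p_{k-1}(\omega_j\mid gJ')}.$$
If all weights vanish, take $j=1$.
3. Put $x=g^{-1}x(\omega_j)$, draw a fresh $\omega\sim\lambda(\cdot\mid x)$, and store $(J,\omega)$.

Then fit $p_k$ to the buffer.

Let $Q_k(x\mid J)$ be the law of $x$ in step 3. To sample a new instance $J$ after training, run step 2 with the model $p_K$ at $\alpha_K=1$, taking $J'=J$ and $g$ the identity. Call the law of the selected endpoint $\mu_J$.

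As in IEDG, inference uses only the last model. Unlike IEDG, the algorithm weights by the full energy and the model likelihood, and fits a likelihood in place of an incremental guide.

### 4.3 Fitting by maximum likelihood

The buffer can contain wrong labels, and these can outnumber the newly recovered examples. Fitting a mixture retains the new examples anyway.

Let $\mathcal F$ be a finite class of models with $f\ge\mathrm e^{-L}$ everywhere. An example is a network with bounded logits whose parameters occupy $\log_2|\mathcal F|$ bits. An *ensemble* is $p=(f_1+\dots+f_T)/T$ with $f_j\in\mathcal F$ and $T\ge2$. It is **locally optimal** if replacing one member by any element of $\mathcal F$ raises the average log-likelihood of the buffer by at most $1/T$.

A *likelihood call* maximizes this objective over one member, to accuracy $1/(2T)$, with the others frozen. Cycle through the members and accept gains larger than $1/(2T)$. Since the objective lies in $[-L,0]$, this reaches a locally optimal ensemble within $T(2LT+1)$ calls.

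**Proposition 2 (Ensembles retain coverage).** *Let the buffer consist of $n$ independent draws from any law $\bar Q$ on pairs $(J,\omega)$. Fix $f^\star\in\mathcal F$ and put $u=3(L+4)/T$. With probability at least $1-|\mathcal F|^T\mathrm e^{-nu/8}$, every locally optimal ensemble $p$ satisfies*

$$\bar Q\{f^\star>Tp\}\le u .$$

The proposition does not require $f^\star$ to fit $\bar Q$ well.

## 5 Learning Error and Stagewise Contraction

**Stagewise propagation.** Fix $W\ge1$. Define the missing set, its mass, and the stage error by

$$\mathcal M_k=\{\bar\pi_k>Wp_k\},\qquad e_k=\bar\Pi_k(\mathcal M_k),\qquad \zeta_k=\bar\Pi_k\big(\mathcal M_k\cap\{Q_k\ge\tfrac\tau2\pi_k\}\big).$$

Thus $\zeta_k$ counts only target mass that was present in the training law and was dropped by the fit.

**Theorem 1 (Stagewise contraction).** *Run Algorithm 1 on a symmetric family of type G or F, with any fitting method and $M\ge4C_0W/\tau$. Then $e_0\le\mathrm e/W$, and whenever $e_{k-1}\le\eta_0$,*

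$$e_k\le \mathrm e^{-\theta/2}e_{k-1}+\zeta_k. \tag{5.1}$$

*If $W\ge4/\tau$, then also $\zeta_k\le\frac4\tau\,\mathbb E_J\operatorname{TV}\big(\bar Q_k(\cdot\mid J),p_k(\cdot\mid J)\big)$.*

For example, take $W\ge4/\tau$ and suppose that each stage fits its own training law to average total variation $\epsilon$. Then every $e_k$ is at most $\max\{\mathrm e/W,\,12\epsilon/(\tau\theta)\}$, provided that this number is at most $\eta_0$.

**From representation to training.** The training law $\bar Q_k$ need not be representable in $\mathcal F$. The next theorem assumes only that $\mathcal F$ covers the true Gibbs laws.

**Theorem 2 (Data-free training reduces to maximum likelihood).** *Consider a symmetric family of type G or F and a class $\mathcal F$ as in Section 4.3. Let $0<\varepsilon\le\eta_0$. Suppose that for each $k=1,\dots,K$, some $f_k^\star\in\mathcal F$ $(W_0,\theta\varepsilon/12)$-covers $\Pi_k$. Run Algorithm 1 with locally optimal ensembles and*

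$$T=\Big\lceil\frac{72(L+4)}{\tau\theta\varepsilon}\Big\rceil,\qquad M=\Big\lceil\frac{4C_0W_0T}{\tau\varepsilon}\Big\rceil,\qquad n=\Big\lceil T^2\log|\mathcal F|+T\log\frac K\varepsilon\Big\rceil .$$

*With probability at least $1-\varepsilon$ over training,*

$$\mathbb E_{J\sim P}\operatorname{TV}(\mu_J,\pi_{K,J})\le\varepsilon .$$

*On the same event, the examples in buffer $k$ are drawn from a law within total variation $3\sqrt{C_0\varepsilon}$ of $\bar\Pi_k$, for every $k$. Training uses $KnM$ proposals and at most $KT(2LT+1)$ likelihood calls.*

For type G, all costs are polynomial in $B,\ell,L,\log|\mathcal F|,W_0$ and $1/\varepsilon$. For type F, they are polynomial in these quantities and in $m,1/p_{\min},\mathrm e^b$. In that case $\varepsilon\le\mathrm e^{-\kappa-5}$, so polynomial cost requires $\kappa$ to be at most logarithmic.

The statement about the buffers limits what is asked of the optimizer. It only has to succeed on slightly contaminated Gibbs data.

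The instance may also include a graph with no symmetry or independence.

**Corollary 1 (Arbitrary graph distributions).** *Let the instance be $(G,J)$, where $G$ has any samplable law. Suppose that, given $G$, the family is symmetric of type G, with common $\mathcal X,\Omega,\lambda$ and $B$. Let $\varepsilon\in(0,1]$. If the coverage hypothesis and the parameters of Theorem 2 are taken with $\varepsilon'=\varepsilon/(4+4K\theta)$ in place of $\varepsilon$, then the average total-variation error is at most $\varepsilon$, with probability at least $1-\varepsilon$.*

## 6 Examples and Limits

### 6.1 Spin glasses and cuts

In these examples $x$ has $D$ binary coordinates. We assume the coverage hypothesis, with $L$, $\log|\mathcal F|$, $W_0$ and $1/\varepsilon$ polynomial in $D$.

**Gaussian spin glasses.** On a hypergraph with $m$ edges, let $E_J(x)=-\beta\sum_SJ_S\prod_{v\in S}x_v$, with $x\in\{\pm1\}^D$. The group $\{\pm1\}^D$ acts by $(gx)_v=g_vx_v$ and $(gJ)_S=J_S\prod_{v\in S}g_v$. We can take $B=\max\{1,\beta\sqrt m\}$, so the reduction is polynomial whenever $m$ and $\beta$ are. This includes the Edwards–Anderson, SK and $p$-spin models.

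With their usual normalizations and at fixed temperature, $B^2=O(D)$. There are then $O(D^{3/2}\log D)$ stages, and a KL approximation error of a small constant times $\varepsilon/\sqrt D$ suffices.

**Weighted Max-Cut.** Max-Cut with centered Gaussian weights has the Gibbs law of the previous example. Corollary 1 covers it on any distribution of graphs with $D$ vertices, including Barabási–Albert graphs.

**Dense discrete disorder.** The ±1 SK model has $b_i=\beta/\sqrt D$ and $m\le D^2/2$, so $\kappa\le5\beta^4$ when $\beta\le\sqrt D/2$. The same bound holds for bisections of $G(D,1/2)$ weighted by $\exp\{\beta\,\mathrm{cut}(x)/\sqrt D\}$, where $\Gamma$ permutes the vertices. In both cases the reduction is polynomial for $\beta=O(\log^{1/4}D)$.

### 6.2 Is the perturbation needed?

Coverage and likelihood calls do not suffice for a single energy. Take $E(x)=-2D\,\mathbf 1\{x=s\}$ with $s$ unknown. The class $\{\frac12(\delta_y+\mathrm{Unif}):y\in\{\pm1\}^D\}$ contains a $(2,0)$-cover at every temperature. The class does not depend on $s$, so likelihood calls reveal nothing about it. Finding $s$ still takes $\Omega(2^D)$ energy evaluations.

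Sharing the model across instances does not suffice either.

**Proposition 3 (Failure without perturbation).** *Let $E_J(x)=-\sum_{v=1}^DJ_vx_v$ with standard Gaussian $J$. For every $K$-stage schedule, there is a class with $|\mathcal F|\le2K$ and $L\le D+1$ that contains a $(2,0)$-cover of every $\Pi_k$ and has the following property. If Algorithm 1 is run with $J'=J$ and exact maximum-likelihood ensembles, then with probability at least $1-KnM\mathrm e^{-D/50}$,*

$$\mathbb E_J\operatorname{TV}(\mu_J,\pi_{K,J})\ge1-M\mathrm e^{-D/50}-\mathrm e^{-D/400}.$$

For the schedule of Section 4.2, Theorem 2 applies to this same class once the perturbation is restored.

### 6.3 Must the factors be weak?

**Proposition 4 (The mass threshold is nearly sharp).** *For infinitely many $m$, there is a symmetric family of type F with $b$ and $1/p_{\min}$ bounded by absolute constants and $\kappa=\Theta(m)$, for which the following holds. At $\alpha=1$, some $\{0,1\}$-valued $a$ has*

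$$0<\eta=\int(1-a)\,\mathrm d\nu_{\alpha,x}\le2^{-m/(2\log^2m)},\qquad \nu_{\alpha,x}\{\mathsf Ra=0\}\ge(1-m^{-\omega(1)})\,\eta .$$

So an inverse-polynomial expansion rate can require a threshold as small as $\exp\{-\Omega(\kappa/\log^2\kappa)\}$. This limits Proposition 1. It is not a lower bound for all training algorithms.

## 7 Conclusion

For symmetric Gaussian energies and for symmetric sums of weak independent factors, proposals from nearby instances recover missing mass faster than slow annealing amplifies it. A model class that covers the annealing path can then be trained without data, using polynomially many likelihood maximizations.

The polynomials are large, and the guarantee is an average over instances. The results do not give polynomial bounds for a fixed ferromagnet or for unweighted Max-Cut on sparse graphs. Whether sparse random Max-Cut and random $k$-SAT have the required expansion remains open.

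## Appendix A Complete Proofs

Sections A.1 and A.2 prove Proposition 1. In both, $\nu=\nu_{\alpha,x}=\mathrm e^VP$ with $V(J)=\log(N\pi_{\alpha,J}(x))$. We put $U=\{\mathsf Ra<\tau\}$ and may assume that $\nu(U)>0$. Sections A.3–A.6 prove the training guarantees, and Section A.7 gives the two counterexamples.

### A.1 Expansion for Gaussian disorder

The function $V$ is linear minus a log-partition function. It is therefore smooth and concave, with bounded Hessian and $\|\nabla V\|\le2B$. In particular, $\nu$ has a density $\mathrm e^{-\Psi}$ with $\nabla^2\Psi\succeq I$. For such a measure, the isoperimetric inequality of Bakry and Ledoux (1996) gives

$$\nu(U^r)\ge\Phi\big(\Phi^{-1}(\nu(U))+r\big), \tag{A.1}$$

where $U^r$ is the Euclidean $r$-neighborhood of $U$ and $\Phi$ is the standard normal distribution function.

**Comparison with a kernel that preserves $\nu$.** The kernel $\mathsf R$ is the time-$t$ transition of $\mathrm dY=-Y\,\mathrm dt+\sqrt2\,\mathrm d\mathbf B$, where $\mathbf B$ is a Brownian motion and $\mathrm e^{-2t}=1-r^2$. Since $r^2\le1/2$, we have $t\le r^2$.

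Let $\mathsf S$ be the time-$t$ transition with the additional drift $\nabla V(Y)$. This is the Langevin diffusion for $\nu$, so $\mathsf S$ preserves $\nu$. Its Girsanov density with respect to the first process has second moment at most $\exp(t\sup\|\nabla V\|^2/2)\le\mathrm e^2$. Cauchy–Schwarz and $a^2\le a$ give

$$\mathsf Sa\le\mathrm e\sqrt{\mathsf Ra}.$$

**Enlarging $U$.** If $\|y-y'\|\le r$, the density of the Gaussian $\mathsf R(y',\cdot)$ with respect to $\mathsf R(y,\cdot)$ has second moment at most $\mathrm e$. Hence $\mathsf Ra(y')\le\sqrt{\mathrm e\,\mathsf Ra(y)}$. On $U^r$ we therefore have $\mathsf Sa\le\mathrm e^{5/4}\tau^{1/4}\le r/4$, and so

$$\eta=\int(1-\mathsf Sa)\,\mathrm d\nu\ge(1-r/4)\,\nu(U^r).$$

It follows that $\nu(U^r)\le\mathrm e^{r/3}\eta\le1/2$. On $(-\infty,0]$, the concave function $\log\Phi$ has slope at least $\sqrt{2/\pi}>3/4$. Thus (A.1) gives

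$$\nu(U)\le\mathrm e^{-3r/4}\nu(U^r)\le\mathrm e^{-r/3}\eta.\qquad\blacksquare$$

### A.2 Expansion for independent factors

Put $s=\theta=1/(4m^3)$. Let $U^+$ be the set of instances within Hamming distance one of $U$. Each point of $U^+$ is reached by $\mathsf R$ from some point of $U$ with probability at least $p_{\min}/m$. Hence $a<s/2$ on $U^+$, and

$$\nu(U^+)\le\frac{\eta}{1-s/2}\le\mathrm e^s\eta\le\mathrm e^{-\kappa-4}. \tag{A.2}$$

It remains to show that $\nu(U)\le\mathrm e^{-2s}\nu(U^+)$. We do this by moving $\mu=\nu(\cdot\mid U)$ a short way toward $\nu$.

**The interpolation.** Generate $X\sim\mu$ and $Y\sim\nu$ one coordinate at a time. Let $\mu_i$ be the law of $X_i$ given $X_{<i}$, and $\nu_i$ the law of $Y_i$ given $Y_{<i}$. Couple them so that $X_i\ne Y_i$ with conditional probability $t_i=\operatorname{TV}(\mu_i,\nu_i)$. Using independent coins, set $\tilde J_i=Y_i$ with probability $s$ and $\tilde J_i=X_i$ otherwise. Let $\tilde\mu$ be the law of $\tilde J$.

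**Entropy.** Given the earlier coins and the earlier coordinates of $X$ and $Y$, the law of $\tilde J_i$ is $\sigma_i=(1-s)\mu_i+s\nu_i$. If $P_i$ is the law of $J_i$ under $P$, then

$$(1-s)\operatorname{KL}(\mu_i\Vert P_i)+s\operatorname{KL}(\nu_i\Vert P_i)-\operatorname{KL}(\sigma_i\Vert P_i)=(1-s)\operatorname{KL}(\mu_i\Vert\sigma_i)+s\operatorname{KL}(\nu_i\Vert\sigma_i).$$

By Pinsker's inequality, the right side is at least $2s(1-s)t_i^2\ge st_i^2$. The chain rule and convexity give $\operatorname{KL}(\tilde\mu\Vert P)\le\sum_i\mathbb E\operatorname{KL}(\sigma_i\Vert P_i)$. Therefore

$$\operatorname{KL}(\tilde\mu\Vert P)\le(1-s)\operatorname{KL}(\mu\Vert P)+s\operatorname{KL}(\nu\Vert P)-s\sum_i\mathbb Et_i^2. \tag{A.3}$$

**Partition function.** Put $\psi_i=\mathrm e^{2b_i}-1-2b_i$. For $y\in\mathcal X$ and $d=\alpha h_i(Y_i,y)-\alpha h_i(X_i,y)$,

$$\log(1-s+s\mathrm e^d)\le s(\mathrm e^d-1)\le sd+s\psi_i\mathbf 1\{X_i\ne Y_i\}.$$

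Average each term of $Z_\alpha(\tilde J)$ over the coins, apply this bound to each factor, and use Hölder's inequality on the sum over $y$. This gives

$$\mathbb E[Z_\alpha(\tilde J)\mid X,Y]\le Z_\alpha(X)^{1-s}Z_\alpha(Y)^s\exp\Big(s\sum_i\psi_i\mathbf 1\{X_i\ne Y_i\}\Big).$$

Now $V(J)=\log N+\alpha\sum_ih_i(J_i,x)-\log Z_\alpha(J)$, and the mean of the middle term interpolates linearly. By Jensen's inequality,

$$\mathbb EV(\tilde J)\ge(1-s)\mathbb EV(X)+s\,\mathbb EV(Y)-s\sum_i\psi_i\mathbb Et_i. \tag{A.4}$$

Write $A=-\log\nu(U)=\operatorname{KL}(\mu\Vert\nu)$. Subtract (A.4) from (A.3) and use $\psi_it_i-t_i^2\le\psi_i^2/4$:

$$\operatorname{KL}(\tilde\mu\Vert\nu)\le(1-s)A+s\kappa/4. \tag{A.5}$$

**Conclusion.** Since $X\in U$, the point $\tilde J$ lies outside $U^+$ only if at least two coins select $Y$. Thus $q:=\tilde\mu((U^+)^c)\le m^2s^2/2=s/(8m)$. The binary entropy of $q$ is at most $\frac s{8m}\log(32\mathrm em^4)\le s$. With $A^+=-\log\nu(U^+)$, data processing gives

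$$\operatorname{KL}(\tilde\mu\Vert\nu)\ge(1-s/8)A^+-s .$$

Combine this with (A.5) and with $A^+\ge\kappa+4$, which follows from (A.2):

$$(1-s)(A-A^+)\ge s\big(\tfrac78A^+-1-\tfrac\kappa4\big)\ge2s .$$

Hence $\nu(U)\le\mathrm e^{-2s}\nu(U^+)\le\mathrm e^{-s}\eta$. $\blacksquare$

### A.3 Ensembles retain coverage

*Proof of Proposition 2.* Let $S=f_1+\dots+f_T=Tp$, and let $\widehat{\mathbb E}$ denote the average over the buffer. At a given example, removing member $j$ lowers $\log S$ by $c_j=-\log(1-f_j/S)$.

If $f_j\le S/2$, then $c_j\le2f_j/S$. At most one member has $f_j>S/2$, and for it $c_j\le\log(1+\mathrm e^L)\le L+1$. Hence $\sum_jc_j\le L+3$ at every example, and some $j$ has $\widehat{\mathbb E}c_j\le(L+3)/T$.

Replace this member by $f^\star$. Local optimality gives

$$\frac1T\ge\widehat{\mathbb E}\Big[-c_j+\log\Big(1+\frac{f^\star}{S-f_j}\Big)\Big]\ge-\frac{L+3}T+(\log2)\,\widehat{\mathbb E}\,\mathbf 1\{f^\star>S\}.$$

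So the event $\{f^\star>Tp\}$ has empirical frequency at most $u/2$.

For a fixed ensemble whose event has probability greater than $u$, Chernoff's bound shows that such a low frequency has probability at most $\mathrm e^{-nu/8}$. A union bound over the $|\mathcal F|^T$ ensembles completes the proof. $\blacksquare$

### A.4 Overlap and resampling

**Lemma 1 (Overlap).** *For all $J$, $x$ and $\alpha\in[0,1]$:*

1. *$\pi_{k,J}(x)\le\mathrm e^{\theta/2}\pi_{k-1,J}(x)$.*
2. *$\mathbb E_{J'\sim\mathsf R(J,\cdot)}[\pi_{\alpha,J}(x)/\pi_{\alpha,J'}(x)]\le C_0$.*
3. *$\int N\pi_{\alpha_0}\,\mathrm d\Pi_{\alpha_0}\le\mathrm e$.*

*Proof.* For $\rho\in[0,1]$, the law $\pi_{\rho\alpha,J}$ is proportional to $\pi_{\alpha,J}^\rho$. Any probability vector satisfies $\pi^\rho\ge\pi$ and $\sum_y\pi(y)^\rho\le N^{1-\rho}$. Hence

$$\pi_{\alpha,J}(x)\le N^{1-\rho}\pi_{\rho\alpha,J}(x). \tag{A.6}$$

Part 1 follows because $1-\alpha_{k-1}/\alpha_k\le\theta/(2\ell)$.

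For type F, a perturbation changes each energy by at most $2b$, which gives part 2. Part 3 follows from $N\pi_{\alpha_0,J}\le\mathrm e^{2\alpha_0B}$.

For type G, take $\rho=\sqrt{1-r^2}$, so that $1-\rho\le r^2$. The ratio

$$\frac{\pi_{\rho\alpha,J}(x)}{\pi_{\alpha,J'}(x)}=\sum_y\pi_{\rho\alpha,J}(y)\,\mathrm e^{\alpha r\langle\xi,\phi(y)-\phi(x)\rangle}$$

has mean at most $\mathrm e^{2r^2B^2}$. With (A.6), this bounds the expectation in part 2 by $\mathrm e^{r^2(\ell+2B^2)}\le\mathrm e^2$.

Finally, let $\phi_0$ be the uniform average of $\phi$. Jensen's inequality gives $N\pi_{\alpha_0,J}(x)\le\mathrm e^{\alpha_0\langle J,\phi(x)-\phi_0\rangle}$. The integral in part 3 equals $N^{-1}\sum_x\mathbb E(N\pi_{\alpha_0,J}(x))^2\le\mathrm e^{8\alpha_0^2B^2}\le\mathrm e$. $\blacksquare$

The next bound on importance resampling is standard.

**Lemma 2 (Resampling).** *Draw $M$ independent proposals from $p$, and select one with probability proportional to $w=\bar\pi/p$. Each $\omega$ with $p(\omega)>0$ is output with probability at least $\bar\pi(\omega)(1-w(\omega)/M)$.*

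*Proof.* We may assume that $w(\omega)>0$. Since $\mathbb E_pw\le1$, Jensen's inequality shows that the output probability is

$$Mp(\omega)\,\mathbb E\frac{w(\omega)}{w(\omega)+\sum_{j=2}^Mw(\omega_j)}\ge\frac{M\bar\pi(\omega)}{w(\omega)+M-1}\ge\bar\pi(\omega)\Big(1-\frac{w(\omega)}M\Big).\qquad\blacksquare$$

### A.5 Stagewise contraction

*Proof of Theorem 1.* The bound on $e_0$ is Markov's inequality applied to Lemma 1(3).

**Symmetrized coverage.** Condition on the earlier stages. Define

$$c(J,x)=\lambda\big(\{\omega:(J,\omega)\notin\mathcal M_{k-1}\}\mid x\big),\qquad a(J,x)=\mathbb E_g\,c(gJ,gx).$$

Both $a$ and $\Pi_{k-1}$ are invariant under $\Gamma$, and $\int(1-a)\,\mathrm d\Pi_{k-1}=e_{k-1}$. By transitivity,

$$\int(1-a(J,x))\,\nu_{k-1,x}(\mathrm dJ)=e_{k-1}\qquad\text{for every }x. \tag{A.7}$$

**The training law.** Fix $J$ and $x$, and put $\varrho=\pi_{k,J}(x)/\pi_{k-1,J'}(x)$. Lemma 1 gives $\mathbb E_{J'}\varrho\le\mathrm e^{\theta/2}C_0\le2C_0$.

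Step 2 of the algorithm resamples from $p_{k-1}(\cdot\mid gJ')$ toward $\bar\pi_{k,gJ}$. Let $\omega$ have endpoint $gx$, with $\lambda(\omega)>0$ and $(gJ',\omega)\notin\mathcal M_{k-1}$. By symmetry, its target probability is $\pi_{k,J}(x)\lambda(\omega)$ and its weight $w(\omega)$ is at most $W\varrho$. Apply Lemma 2, sum over these $\omega$, and average over $g$ and $J'$:

$$Q_k(x\mid J)\ge\pi_{k,J}(x)\Big(\mathsf Ra(J,x)-\frac{2C_0W}M\Big). \tag{A.8}$$

**The recursion.** Since $2C_0W/M\le\tau/2$, the set $\{Q_k<\frac\tau2\pi_k\}$ is contained in $\{\mathsf Ra<\tau\}$. Apply Proposition 1 for each $x$, using (A.7). Together with Lemma 1(1), this gives

$$\Pi_k\{Q_k<\tfrac\tau2\pi_k\}\le\mathrm e^{\theta/2}\,\Pi_{k-1}\{\mathsf Ra<\tau\}\le\mathrm e^{-\theta/2}e_{k-1}.$$

The rest of $\mathcal M_k$ has mass $\zeta_k$, which proves (5.1).

**The stage error.** Write $\bar Q_k$ also for the joint law of $(J,\omega)$. If $W\ge4/\tau$, then on the set defining $\zeta_k$ we have $\bar Q_k\ge\frac\tau2\bar\pi_k>2p_k$. The $\bar Q_k$-mass of that set is therefore at most $2\,\mathbb E_J\operatorname{TV}(\bar Q_k,p_k)$. Its $\bar\Pi_k$-mass is at most $2/\tau$ times as large. $\blacksquare$

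### A.6 The reduction

*Proof of Theorem 2.* Take $W=W_0T$. Then

$$\mathcal M_k\subseteq\{\bar\pi_k>W_0f_k^\star\}\cup\{f_k^\star>Tp_k\}.$$

Given the earlier stages, buffer $k$ consists of independent draws from $\bar Q_k$. Since $8/u\le T$, the choice of $n$ makes the failure probability in Proposition 2 at most $\varepsilon/K$. So, with probability at least $1-\varepsilon$, every stage satisfies

$$\zeta_k\le\frac{\theta\varepsilon}{12}+\frac2\tau\,\bar Q_k\{f_k^\star>Tp_k\}\le\frac{\theta\varepsilon}{12}+\frac{2u}\tau\le\frac{\theta\varepsilon}6. \tag{A.9}$$

We have $e_0\le\mathrm e/T\le\varepsilon/2$ and $1-\mathrm e^{-\theta/2}\ge\theta/3$. Theorem 1 and induction give $e_k\le\varepsilon/2\le\eta_0$ for all $k$. At inference, Lemma 2 applied outside $\mathcal M_K$ gives

$$\mathbb E_J\operatorname{TV}(\mu_J,\pi_{K,J})\le e_K+W/M\le\varepsilon .$$

It remains to bound the distance between $\bar Q_k$ and $\bar\Pi_k$. By (A.8), it is at most

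$$\frac\varepsilon2+\mathbb E_{J,J'}\sum_x\pi_{k,J}(x)\big(1-a(J',x)\big).$$

Split the expectation according to whether $\varrho\le z$. The first part is at most $ze_{k-1}$, because $J'\sim P$. The second is at most $2C_0/z$, by Markov's inequality. Taking $z=2\sqrt{C_0/\varepsilon}$ gives a total of at most $\varepsilon/2+2\sqrt{C_0\varepsilon}\le3\sqrt{C_0\varepsilon}$.

The counts of proposals and calls follow from Sections 4.2 and 4.3. $\blacksquare$

*Proof of Corollary 1.* The perturbation and the group act on $J$ with $G$ fixed. Let $e_k(G)$ and $\zeta_k(G)$ be the quantities of Section 5 conditioned on $G$. Theorem 1, applied for each $G$, gives

$$\min\{e_k(G),\tfrac14\}\le\min\{e_{k-1}(G),\tfrac14\}+\zeta_k(G).$$

This is trivial when $e_{k-1}(G)>1/4$. The proof of (A.9) gives $\mathbb E\zeta_k(G)\le\theta\varepsilon'/6$ for all $k$, with probability at least $1-\varepsilon'$. Since $y\le4\min\{y,1/4\}$ on $[0,1]$,

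$$e_K\le4\big(\varepsilon'/2+K\theta\varepsilon'/6\big)\le\varepsilon/2 .$$

The inference step is bounded as before. $\blacksquare$

### A.7 Counterexamples

*Proof of Proposition 3.* Take $\Omega=\mathcal X$. Let $A_J$ be the set of $x$ that agree with $\operatorname{sign}(J)$ in at most $0.6D$ coordinates. Membership is invariant under $\Gamma$.

By Hoeffding's inequality, a uniform $x$ lies outside $A_J$ with probability at most $\mathrm e^{-D/50}$. Under $\Pi_K$, the agreements are independent, and each has probability $\mathbb E(1+\mathrm e^{-2|J_1|})^{-1}\ge0.64$. (Split at $|J_1|=1/2$ to see this.) Hence $\Pi_K\{x\in A_J\}\le\mathrm e^{-D/400}$.

Let $\mathcal F$ consist of the models

$$f_k=\tfrac12(\pi_{k,J}+\mathrm{Unif}),\qquad \tilde f_k=\tfrac12\big(\pi_{k,J}(\cdot\mid A_J)+\mathrm{Unif}\big),\qquad k=1,\dots,K .$$

Each $f_k$ $(2,0)$-covers $\Pi_k$, and $\tilde f_k>f_k$ on $A_J$. So if every example in a buffer has $x\in A_J$, a maximum-likelihood ensemble uses only the models $\tilde f_k$.

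Such an ensemble, like $p_0$, proposes a point outside $A_J$ with probability at most $\mathrm e^{-D/50}$. By a union bound, with the stated probability no such point is proposed during training. The final output then lies in $A_J$ with probability at least $1-M\mathrm e^{-D/50}$. Comparing with the target probability of $A_J$ proves the claim. $\blacksquare$

*Proof of Proposition 4.* For some fixed $d\ge1000$ and infinitely many $v$, there is a $d$-regular graph on $v$ vertices whose nontrivial eigenvalues have modulus at most $d/20$. Take its bipartite double cover. By the expander mixing lemma, any left set and right set of at least $v/10$ vertices each span at least $dv/200$ edges. See Hoory et al. (2006) for both facts.

**One copy.** A configuration assigns a bit to each of the $dv$ edges. Each vertex $i$ has an independent uniform pattern $J_i\in\{0,1\}^d$ on its edges. Call $i$ *satisfied* if $x$ matches $J_i$, and put $h_i=2d\,\mathbf 1\{i\text{ is satisfied}\}$. Flipping an edge bit in $x$ and in both adjacent patterns preserves the energy, so the family is symmetric.

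Let $\Delta$ be the number of satisfied left vertices minus the number of satisfied right vertices. For large $v$, if $|\Delta|\le1$ then one of the following occurs.

- At most $v/2$ vertices are satisfied. All left vertices can be satisfied at once, so the partition function is at least $\mathrm e^{2dv}$. This event therefore has probability at most $2^{dv}\mathrm e^{dv}\mathrm e^{-2dv}\le8^{-v}$.
- At least $v/10$ vertices are satisfied on each side. Their patterns must then agree on at least $dv/200$ edges. An instance has two such sets with probability at most $4^v2^{-dv/200}\le8^{-v}$.

Since $\Delta$ is invariant under $\Gamma$, it has the same law under $\nu=\nu_{\alpha,x}$ as under $\Pi_\alpha$. Exchanging the two sides shows that this law is symmetric. Hence

$$\nu\{\Delta=1\}\le2\cdot8^{-v},\qquad \tfrac14\le\nu\{\Delta\ge1\}\le\tfrac12 .$$

**Many copies.** Take $j=\lceil\mathrm e^{\sqrt v}\rceil$ independent copies. Then $m=2vj$, $\kappa=\Theta(m)$ and $j\ge m/(2\log^2m)$. Let $a=0$ when every copy has $\Delta\ge1$, and $a=1$ otherwise. Then $0<\eta\le2^{-j}$.

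A perturbation changes one $\Delta$ by at most one. So $\mathsf Ra=0$ whenever every copy has $\Delta\ge2$. This event has mass at least $(1-8j\cdot8^{-v})\eta=(1-m^{-\omega(1)})\eta$. $\blacksquare$
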